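# Sifting the residuals: nearly minimax boosting with trees

Claude

*Autonomous unpublished manuscript*

*What in me is dark / Illumine, what is low raise and support.*
J. Milton, *Paradise Lost.*

Bickel and Ritov (2004) closed their list of questions on boosting by asking whether the greedy algorithm can be altered, still adding one term at a time, so that it has the optimal rate when stopped. We take up this question for the probability of misclassification.

The data are i.i.d. copies of $(X,Y)$, $Y=\pm1$, divided into a main sample and a test-bed, each of size $n$. Put $\eta(x)=E(Y\mid X=x)$. The error of the rule $\operatorname{sgn}F$ exceeds the Bayes error by
$$\mathcal E(F)=P\big(|\eta|\,\mathbf 1\{\operatorname{sgn}F\ne\operatorname{sgn}\eta\}\big).$$
Here $P$ integrates over a new observation, $P_n$ averages over the main sample, and $E$ is expectation over the data. Rates depend on the margin condition, which is void when $\alpha=0$ and $c_0\ge1$:

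**M:** $P(|\eta(X)|\le t)\le c_0t^\alpha$ for all $t>0$.

Two established approaches give rates under M.

(i) One minimizes a convex loss over a multiple of the convex hull of the base class. If the hull has entropy of order $\varepsilon^{-p}$, $p<2$, the squared $L_2$ error is of order $n^{-2/(2+p)}$. Condition M converts this into the excess error
$$n^{-\frac{2}{2+p}\cdot\frac{1+\alpha}{2+\alpha}}.\tag{1}$$
See Blanchard, Lugosi and Vayatis (2003) and Bartlett, Jordan and McAuliffe (2006). For trees in a fixed dimension, $p=1$ up to logarithms (Bibaut and van der Laan, 2019; Fang, Guntuboyina and Sen, 2021; Schuler, Li and van der Laan, 2022). The exponent in (1) then stays below $2/3$ however large $\alpha$ is.

(ii) Audibert and Tsybakov (2007) obtain the faster rate $n^{-(1+\alpha)/(2+\alpha+p)}$ by searching an exponentially large net in the supremum norm, and they expect boosting to do as well. Hulls of trees or half-spaces have no finite nets of small radius in that norm. Their 2005 preprint observes, in dimension one, that estimating $\eta$ in a norm stronger than $L_2$ improves on (1).

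We pass the residuals through a linear filter, built without the labels, before choosing the next term. This gives two results.

(i) *Trees.* Let $X\in R^d$, with $d$ fixed and an arbitrary marginal law. Suppose $\eta=\sigma\circ F$, where $F$ is a sum of trees with bounded total absolute leaf value and $\sigma$ is an unknown $C^d$ function. An explicit greedy chain $F_{m+1}=F_m\pm\varepsilon\mathbf 1_R$, with $R$ a box, stopped by the test-bed, has excess error $n^{-(1+\alpha)/(3+\alpha)}$ under M, for every $\alpha\ge0$. The selected fit has $n^{1/(3+\alpha)}$ terms on average. Both orders hold up to logarithms, and neither exponent can be improved. The procedure runs in polynomial time and needs no knowledge of $\alpha$, $\sigma$ or the bound on $F$.

(ii) *Any VC class.* Suppose $\eta$ itself lies in a known multiple of the hull, the entropy exponent is $1\le p<2$, and M holds. A filtered procedure that stops separately at each $x$ has exponent $\min\{(1+\alpha)/(2+\alpha+p),\,1/p\}$. This improves on (1) for every $\alpha>0$. It is minimax, up to logarithms, when $p$ is the exact exponent of the class and $\alpha(p-1)\le2$. We do not settle the range $\alpha(p-1)>2$.

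Several ingredients are borrowed. The forward and backward steps are those of Zhao and Yu (2007). The criterion of Section 1 is the profiled "lava" criterion of Chernozhukov, Hansen and Liao (2017), and Sigrist (2022) also boosts a generalized least squares loss. Dyadic factorizations and the use of determinants in Section 3 come from discrepancy theory; see Matoušek, Nikolov and Talwar (2020). Our contribution is to show that suitable filters split the error into a uniformly small part and a part of very small energy, and that this split gives optimal classification.

Throughout, $n$ is large enough, suprema are assumed measurable, and $c,C$ denote positive constants that do not depend on $n$ or on the law within the stated model.

## 1 A chain for trees

A *box* is a product of $d$ intervals. Let $\|G\|$ be the least $B$ such that, on every finite set, $G$ agrees with a combination $\sum c_R\mathbf 1_R$ of boxes having $\sum|c_R|\le B$. For a sum of trees, $\|G\|$ is at most the total absolute leaf value. It is also finite for additive functions whose components have bounded variation.

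Cut each axis into consecutive cells, one for each distinct value observed in the main sample. A dyadic interval is the union of the cells with numbers in $(k2^s,(k+1)2^s]$, where $0\le s\le\lceil\log_2n\rceil$. Let $\mathcal D$ consist of the products of dyadic intervals that contain a sample point, and put
$$L=(1+\lceil\log_2n\rceil)^d.$$
Every point belongs to at most $L$ members of $\mathcal D$, so $|\mathcal D|\le nL$. On the sample, every box is a disjoint union of at most $2^dL$ members of $\mathcal D$.

Let $\Phi$ be the matrix with entries $\mathbf 1_R(X_i)$ and columns $\phi_R$, $R\in\mathcal D$. For $j=0,\dots,J=\lfloor\frac12\log_2n\rfloor$ define
$$\varepsilon_j=2^{-j},\qquad \ell=2\log(2Ln^4),\qquad \lambda_j=\ell/\varepsilon_j^2,\qquad Q_j=(\Phi\Phi^T+\lambda_jI)^{-1},$$
$$K_j(c)=\tfrac12(\mathbf Y-\Phi c)^TQ_j(\mathbf Y-\Phi c)+3\varepsilon_j|c|_1,$$
where $\mathbf Y$ is the vector of labels. The algorithm starts in phase $j=0$ with $c=0$.

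(i) Among the moves that change one coefficient by $\pm\varepsilon_j$, find one that minimizes $K_j$. If it lowers $K_j$ by at least $\varepsilon_j^2/2$, make it and repeat.

(ii) Otherwise record $\hat F_j=\sum c_R\mathbf 1_R$ and, if $j<J$, enter phase $j+1$ with the same $c$.

Let $m_j$ be the total number of moves made by the end of phase $j$. We have $0\le K_{j+1}\le K_j$ and $K_0(0)\le n/2$, and each move gains at least $1/(2n)$. Hence $m_J\le n^2$ for any data.

We measure error by a loss that ignores deviations smaller than $t$,
$$\psi_t(F)=\min\{(|F-\eta|-t)_+^2,\,1\},$$
and write
$$\delta_j=5L\varepsilon_j,\qquad \theta=(\log n)^{2d+1}/n.$$
Note that $\delta_0>1$ and $\delta_J\le\theta^{1/3}$.

**Theorem 1.1** *There is a constant $C$, depending only on $d$, such that for every law of $(X,Y)$, every $G$ and every $j\le J$,*
$$E\,P\psi_{\delta_j}(\hat F_j)\le C\Big\{P(\eta-G)^2+(1+\|G\|)\frac{\theta}{\delta_j}\Big\}.\tag{2}$$
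*If $\|\eta\|\le B$ and $b=2^dLB$, then with probability at least $1-n^{-2}$,*
$$m_j\le b^2+128\,b\,2^j\qquad\text{for all }j\le J.\tag{3}$$

We use the following form of the classical symmetrization argument.

**Lemma 1.2** *Let $U_F,V_F$ be $[0,1]$-valued functions indexed by $F$. Suppose that for any $2n$ points there are $N$ vectors in $[0,1]^{2n}$ such that, for each $F$, one of them, $M$, satisfies $U_F\le M\le V_F$ at those points. Then*
$$E\exp\Big\{\tfrac{4n}{9}\sup_F\,(PU_F-2P_nV_F)\Big\}\le N.$$

*Proof.* By Jensen's inequality we may replace $P$ by the average over an independent sample $X_1',\dots,X_n'$. The exponent is then at most $\frac49\max_M\sum_i(M_i'-2M_i)$. Exchange $X_i$ and $X_i'$ according to independent random signs $\zeta_i$. The $i$th term becomes
$$\tfrac32\zeta_i(M_i'-M_i)-\tfrac12(M_i'+M_i).$$
Its moment generating function at $4/9$ is at most $\exp\{\frac29(M_i'-M_i)^2-\frac29(M_i'+M_i)\}\le1$. Sum over the $N$ vectors. □

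*Proof of Theorem 1.1.* Condition on the $X_i$, identify functions with their vectors of sample values, and put $\xi=\mathbf Y-\eta$. We drop the index $j$ where possible.

Since $\Phi^TQ\Phi\preceq I$ and $Q^2\preceq Q/\lambda$, we have $\phi_R^TQ\phi_R\le1$ and $|Q\phi_R|_2^2\le1/\lambda$. Let $\nu=\Phi^TQ\xi$. Hoeffding's inequality gives $\Pr(|\nu_R|>\varepsilon)\le2e^{-\ell/2}$. Thus, outside an event of probability at most $n^{-2}$,
$$|\nu|_\infty\le\varepsilon\qquad\text{in every phase.}\tag{4}$$
Assume (4).

Let $c$ be the coefficient vector at the end of the phase, and put $a=\Phi^TQ(\mathbf Y-\Phi c)$. No move gains $\varepsilon^2/2$, so for every $R$ and $s=\pm1$,
$$sa_R\le\varepsilon+3(|c_R+s\varepsilon|-|c_R|).$$
Hence $|a_R|\le4\varepsilon$. All coefficients are multiples of $\varepsilon$, so the choice $s=-\operatorname{sgn}c_R$ gives $c_Ra_R\ge2\varepsilon|c_R|$. Put $\Delta=\eta-\Phi c$ and $g=\Phi^TQ\Delta=a-\nu$. Then
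$$|g|_\infty\le5\varepsilon,\qquad c^Tg\ge\varepsilon|c|_1.\tag{5}$$

On the sample, $G=\Phi c^*$ with $|c^*|_1\le b_G=2^dL\|G\|$. With $e=\eta-G$,
$$\Delta^TQ\Delta=(c^*-c)^Tg+e^TQ\Delta\le5\varepsilon b_G-\varepsilon|c|_1+\tfrac12e^TQe+\tfrac12\Delta^TQ\Delta.$$
Therefore
$$\Delta^TQ\Delta+2\varepsilon|c|_1\le D/\lambda,\qquad D=10\,\ell\, b_G/\varepsilon+|e|_2^2.\tag{6}$$

Now comes the step for which the filter was chosen. By the definition of $Q$,
$$\Delta=(\Phi\Phi^T+\lambda I)Q\Delta=\Phi g+\lambda Q\Delta.$$
Each row of $\Phi$ has at most $L$ ones, so (5) gives $|\Phi g|_\infty\le\delta_j$. By (6), $|\lambda Q\Delta|_2^2\le\lambda\Delta^TQ\Delta\le D$. It follows that
$$P_n\psi_{\delta_j}(\hat F_j)\le D/n.\tag{7}$$

To pass to the population, let $\mathcal F_k$ be the class of sums of $k$ terms $\pm\varepsilon\mathbf 1_R$, with arbitrary boxes $R$. On $2n$ points it has at most $\{2(2n+1)^{2d}\}^k$ restrictions. Apply Lemma 1.2 to each $\mathcal F_k$ with $U_F=V_F=\psi_{\delta_j}(F)$, and sum over $k\ge0$. For a large enough $C$, the variable
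$$Z=\sup_k\sup_{F\in\mathcal F_k}\Big\{P\psi_{\delta_j}(F)-2P_n\psi_{\delta_j}(F)-\frac{Ck\log n}{n}\Big\}$$
satisfies $Ee^{4nZ/9}\le2$, and so $EZ_+\le5/n$. By (6), $\hat F_j\in\mathcal F_k$ with $k=|c|_1/\varepsilon\le D/(2\ell)$. Together with (7), this gives $P\psi_{\delta_j}(\hat F_j)\le CD/n+Z_+$ on the event (4). Off that event the loss is at most one. Taking expectations proves (2).

For (3), take $G=\eta$. Up to a term that does not involve $c$, $K_j$ equals
$$\tilde K_j(c)=\tfrac12\Delta^TQ_j\Delta+\nu^T(c^*-c)+3\varepsilon_j|c|_1,$$
and $\tilde K_j\ge-\varepsilon_jb$ under (4). At the start of phase $j\ge1$, inequality (6) for the previous phase and $Q_j\preceq Q_{j-1}$ give $|c|_1\le5b$ and $\Delta^TQ_j\Delta\le20\varepsilon_jb$. Hence $\tilde K_j\le31\varepsilon_jb$ there, and the phase has at most $64b/\varepsilon_j$ moves. In phase 0 we have $\tilde K_0(0)\le b^2/2+b$, which allows at most $b^2+4b$ moves. Summation gives (3). □

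Suppose $\|\eta\|\le B$ and ignore logarithms. The theorem says that about $1/\delta$ moves bring the chain within $\delta$ of $\eta$, except on a set of probability $1/(n\delta^3)$. The phases can be combined in the manner of Lepski's method, and the familiar $L_2$ rate $n^{-1/3}$ then holds in $L_3$.

**Corollary 1.3** *Let $\|\eta\|\le B$. Put $f_0=\hat F_0$, let $f_j$ be $\hat F_j$ clipped to $[f_{j-1}-6\delta_j,\,f_{j-1}+6\delta_j]$, and let $f$ be $f_J$ clipped to $[-1,1]$. Then*
$$E\,P(|f-\eta|>t)\le C\theta/t^3\quad\text{for all }t>0,\qquad E\,P|f-\eta|^3\le C\theta\log n.$$

*Proof.* Suppose $|\hat F_i-\eta|\le2\delta_i$ at a point $x$, for all $i\le j$. Then $f_j(x)=\hat F_j(x)$, and the later phases move the value by at most $6\delta_j$. So $|f-\eta|\le8\delta_j$ at $x$. By (2) and Markov's inequality, when $\delta_j\le1$ the remaining points have expected probability at most
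$$\sum_{i\le j}\frac{C\theta}{\delta_i\min(\delta_i^2,1)}\le\frac{C\theta}{\delta_j^3}.$$
This proves the first bound for $8\delta_J\le t\le2$, and it is trivial for other $t$. Integration gives the second. □

## 2 Where to stop

Let $\tau$ minimize, over $0\le j\le J$, the error rate of $\operatorname{sgn}\hat F_j$ on the test-bed plus $4^j/n$. The penalty serves only to keep the selected fit short.

**Theorem 2.1** *Let M hold. For every $G$ and every $\delta\in[\theta^{1/3},1]$,*
$$E\,\mathcal E(\hat F_\tau)\le C\Big\{\delta^{1+\alpha}+(1+\|G\|)\frac{\theta}{\delta^2}+\frac{P(\eta-G)^2}{\delta}\Big\},\tag{8}$$
*where $C$ depends on $d,\alpha,c_0$. In particular, the procedure is consistent for every law of $(X,Y)$. If also $\|\eta\|\le B$, then, with $C$ depending on $B$ as well,*
$$E\,\mathcal E(\hat F_\tau)\le C\Big(\frac{(\log n)^{2d+1}}{n}\Big)^{\frac{1+\alpha}{3+\alpha}},\qquad E\,m_\tau\le C\,n^{\frac1{3+\alpha}}(\log n)^{2d+1}.$$

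That a test-bed adapts to M is known; see Blanchard and Massart (2006). We include the version we need.

**Lemma 2.2** *Let M hold, let $g_0,\dots,g_J$ be fixed classifiers, and let $\tau$ minimize the test-bed error rate of $g_j$ plus a fixed penalty $\kappa_j\ge0$. For $0<t\le1$,*
$$E\{\mathcal E(g_\tau)+2\kappa_\tau\}\le\min_j\{3\mathcal E(g_j)+2\kappa_j\}+2c_0t^{1+\alpha}+\frac{8\log(2J+2)}{nt}.$$

*Proof.* Let $D_j$ be the error indicator of $g_j$ minus that of the Bayes rule, and let $\bar D_j$ be its test-bed average. Then $PD_j=\mathcal E_j=\mathcal E(g_j)$ and $PD_j^2\le c_0t^\alpha+\mathcal E_j/t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$E\exp\Big\{\frac{nt}2\Big(\pm(\bar D_j-\mathcal E_j)-\frac{\mathcal E_j}2\Big)\Big\}\le\exp(nc_0t^{2+\alpha}/4).$$
So $Z=\max_j(|\bar D_j-\mathcal E_j|-\mathcal E_j/2)$ has mean at most $c_0t^{1+\alpha}/2+2\log(2J+2)/(nt)$. The definition of $\tau$ gives $\mathcal E_\tau/2+\kappa_\tau\le3\mathcal E_j/2+\kappa_j+2Z$ for every $j$. □

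*Proof of Theorem 2.1.* Where $F$ has the wrong sign and $|\eta|>2t$, we have $\psi_t(F)\ge\eta^2/4\ge t|\eta|/2$. Therefore
$$\mathcal E(F)\le c_0(2t)^{1+\alpha}+\frac2tP\psi_t(F).$$
Choose $j$ with $\delta/2<\delta_j\le\delta$, put $t=\delta_j$, and use (2). The penalty at this $j$ is $25L^2/(n\delta_j^2)\le C\theta/\delta^2$. Now apply Lemma 2.2 conditionally on the main sample. It bounds $E\{\mathcal E(\hat F_\tau)+4^\tau/n\}$ by the right side of (8).

For consistency, take $\alpha=0$ and recall that finite combinations of boxes are dense in $L_2(P)$.

For the rate, take $G=\eta$ and $\delta=\theta^{1/(3+\alpha)}$. This choice also gives $E2^\tau\le(E4^\tau)^{1/2}\le C\sqrt{n\theta}/\delta$. Combine this with (3), using $m_J\le n^2$ on the exceptional event. □

Bickel and Ritov allow the target of boosting to be a transform of the log-odds. If the transform has a smooth inverse, it need not be known.

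**Proposition 2.3** *If $\|F\|\le B$ and $\sigma\in C^d[-B,B]$, then $\|\sigma\circ F\|\le C_d\|\sigma\|_{C^d}(1+B)^d$.*

*Proof.* Fix a finite set and a representation of $F$ on it by boxes. Extend the representation to a product grid containing the set, labelled $\{0,\dots,N\}^d$. On the grid $|F|\le B$, and
$$F(x)=\sum_sa_s\mathbf 1\{x\ge s\},\qquad \sum_s|a_s|\le2^dB.$$
Every function on the grid has an expansion in these orthants. The coefficient at $t$ is its mixed backward difference in the coordinates $I=\{i:t_i>0\}$.

For $\sigma\circ F$ this difference is the integral, over the corresponding unit cell, of
$$\partial_I\sigma(\tilde F)=\sum_\pi\sigma^{(|\pi|)}(\tilde F)\prod_{A\in\pi}\partial_A\tilde F.$$
Here $\tilde F$ is the multilinear interpolant of $F$, and $\pi$ runs over the partitions of $I$. On the cell, $|\partial_A\tilde F|\le\sum_{s:s_A=t_A}|a_s|$. The sets $A$ are disjoint, so the product of these bounds, summed over $t_I$, is at most $(2^dB)^{|\pi|}$. Sum over $\pi$ and $I$. □

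Thus Theorem 2.1 covers, in particular, the additive logistic model with components of bounded variation, in every fixed dimension.

## 3 Other base classes

For a general base class there is no dyadic system at hand. The filter can instead be learned by offering the weak learner random labels.

Let $\mathcal H=-\mathcal H$ be a VC class of $\pm1$-valued functions. The *weak learner* takes real weights $w_i$ and returns a maximizer of $\sum w_ih(X_i)$ over $\mathcal H$. Let $V(\varepsilon)$ be the largest $k$ such that the restriction of $\operatorname{conv}\mathcal H$ to some $k$ points contains $[-\varepsilon,\varepsilon]^k$. We assume:

**A1:** $V(\varepsilon)\le A\varepsilon^{-p}$ for $0<\varepsilon\le1$, where $1\le p<2$.

**A2:** On every finite set, $\eta$ agrees with a member of $B\operatorname{conv}\mathcal H$, where $B\ge1$ is known.

By symmetry and convexity, $V$ is the fat-shattering dimension of the hull. It is also the $\varepsilon$-VC dimension of Alon, Gonen, Hazan and Moran (2023). They show that a class of VC dimension $D\ge1$ satisfies A1 with $p=2D/(D+1)$, and that $V(\varepsilon)\asymp\varepsilon^{-2d/(d+1)}$ for half-spaces in $R^d$.

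By Alon, Ben-David, Cesa-Bianchi and Haussler (1997), A1 implies that on any set of at most $2n$ points the hull has an $\varepsilon$-net, in the maximum norm, whose size $N$ satisfies
$$\log N\le A_n\varepsilon^{-p},\qquad A_n=C(\log n)^2\ge1,\qquad n^{-1}\le\varepsilon\le1.\tag{9}$$
In this section $\lesssim$ denotes inequality up to a factor $C(\log n)^C$.

Given $m\le n$ design points and a tolerance $0<u\le1$, put $v=u^2/(6\log n)$ and
$$\mathcal S=\{S=S^T:\ 0\preceq S\preceq I,\ S_{ii}\le v\text{ for all }i\},\qquad \omega(S)=E_\zeta\max_{h\in\mathcal H}\zeta^T(I-S)h,$$
where $\zeta$ is a vector of independent random signs. A *stage* with tolerance $u$ has two steps.

(i) Without using the labels, find a random $S\in\mathcal S$ with $E\,\omega(S)\le\min_{\mathcal S}\omega+1$.

The function $\omega$ is convex. One call to the weak learner, with weights $(I-S)\zeta$, supplies an unbiased subgradient of Frobenius norm at most $m$. The set $\mathcal S$ lies within Frobenius distance $\sqrt m$ of zero. So $O(m^3)$ steps of averaged projected stochastic subgradient descent suffice (Nemirovski, Juditsky, Lan and Shapiro, 2009).

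(ii) With $r=\mathbf Y-F$, minimize over $B\operatorname{conv}\mathcal H$ the convex criterion
$$K(F)=r^T(I-S)r+W(r),\qquad W(r)=\sum_i(|(Sr)_i|-u)_+^2.$$
Starting from zero, use $n$ greedy steps $F_{t+1}=(tF_t+2Bh_t)/(t+2)$, where $h_t$ is the weak learner's answer to the weights $-\nabla K(F_t)$.

Up to a scale factor, each step adds one term to the vote. The gradient of $K$ is 2-Lipschitz and the feasible set has squared diameter at most $4B^2m$. Hence the output $\hat F$ satisfies $K(\hat F)\le\min K+16B^2$ (Jaggi, 2013, Theorem 1). If $m=0$, put $\hat F=0$.

We arrange the stages in a cascade that retires a point once its vote is clear, as in Viola and Jones (2001) and Balcan, Broder and Zhang (2007). Divide the main sample into $J$ blocks of size $n_1=\lfloor n/J\rfloor$, and let $\Omega_1$ be the whole space. Stage $j$ has tolerance $u_j=2^{-j}$ and uses the observations of block $j$ that fall in $\Omega_j$. From its output $\hat F_j$ set
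$$\Omega_{j+1}=\Omega_j\cap\{|\hat F_j|\le4u_j\}.$$
Define $g_j(x)=\operatorname{sgn}\hat F_i(x)$, where $i\le j$ is the last index with $x\in\Omega_i$. Let $\tau$ minimize the test-bed error of $g_j$. The whole procedure consists of polynomially many calls to the weak learner and convex projections of polynomial size.

**Theorem 3.1** *Under A1, A2 and M,*
$$E\,\mathcal E(g_\tau)\lesssim n^{-\frac{1+\alpha}{2+\alpha+p}}+n^{-1/p},$$
*with constants depending only on $\mathcal H,A,p,B,\alpha,c_0$.*

The main point is that a good filter exists on every design.

**Lemma 3.2** *Under A1, for any $1\le m\le n$ points, $\min_{\mathcal S}\omega\lesssim m^{1-1/p}u^{1-2/p}$.*

*Proof.* Let $M$ be the $k\times k$ matrix of the values of $k$ base classifiers at $k$ of the points. The hull, restricted to these points, contains a cross-polytope of volume $2^k|\det M|/k!$. By (9) it is covered by $e^k$ cubes of side $2(A_n/k)^{1/p}$; if this side exceeds 2, one cube suffices. Thus
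$$|\det M|\le k!\,e^k(A_n/k)^{k/p}.$$

Let $\mu$ be a probability on the finitely many sample restrictions of $\mathcal H$, and put $\Sigma=\sum_h\mu_hhh^T$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of a principal submatrix of $\Sigma$ of order $m'$. The product $\gamma_1\cdots\gamma_k$ is at most the sum of its principal minors of order $k$. By the Cauchy–Binet formula,
$$\gamma_k^k\le\frac{(m')^k}{k!}\cdot\frac1{k!}\max_M(\det M)^2.$$
Hence $\gamma_k\le e^2m'(A_n/k)^{2/p}$. Since $p<2$,
$$\sum_{i>k}\gamma_i\lesssim m'(k+1)^{1-2/p},\qquad k\ge0.\tag{10}$$

Introduce multipliers $\beta_i\ge0$ for the diagonal constraints. The minimax theorem gives
$$\min_{S\in\mathcal S}\max_hh^T(I-S)h=\sup_{\mu,\beta}\ \min_{0\preceq S\preceq I}\Big\{\operatorname{tr}\Sigma(I-S)+\sum_i\beta_i(S_{ii}-v)\Big\}.$$
Fix $\mu$ and $\beta$, and number the points so that $\beta_1\ge\beta_2\ge\cdots$. Form the groups $I_s=\{i\le m:2^s\le i<2^{s+1}\}$. Take $S$ block diagonal. Its block on $I_s$ projects onto the leading $k_s=\lfloor v2^{s-1}\rfloor$ eigenvectors of the corresponding block of $\Sigma$, or onto all of them if there are fewer.

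We have $k_0=0$, and for $s\ge1$,
$$\sum_{i\in I_s}\beta_iS_{ii}\le\beta_{2^s}k_s\le v\sum_{i\in I_{s-1}}\beta_i.$$
So the multiplier term is nonpositive. By (10) and $p\ge1$,
$$\operatorname{tr}\Sigma(I-S)\lesssim\sum_{2^s\le m}2^s(v2^s)^{1-2/p}\lesssim m^{2-2/p}v^{1-2/p}.$$
Consequently some $S\in\mathcal S$ satisfies
$$|(I-S)h|_2^2\le h^T(I-S)h\lesssim m^{2-2/p}v^{1-2/p}\qquad\text{for all }h.$$
By Sauer's lemma there are only polynomially many vectors $h$. The maximal inequality for Rademacher sums completes the proof. □

*Proof of Theorem 3.1.* Consider one stage, conditionally on its design and on $S$. Put $\xi=\mathbf Y-\eta$ and $\Delta=\hat F-\eta$. By A2, $K(\hat F)\le K(\eta)+16B^2$, that is,
$$\Delta^T(I-S)\Delta+W(\xi-\Delta)\le2\xi^T(I-S)\Delta+W(\xi)+16B^2.$$
Since $\Delta=(I-S)\Delta-S(\xi-\Delta)+S\xi$,
$$\sum_i(|\Delta_i|-2u)_+^2\le3\{\Delta^T(I-S)\Delta+W(\xi-\Delta)+W(\xi)\}.$$

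The rows of $S$ have squared length $(S^2)_{ii}\le v$, so Hoeffding's inequality gives $\Pr(|(S\xi)_i|>u)\le2n^{-3}$. Also $|(S\xi)_i|\le2\sqrt m$. Hence $EW(\xi)\le8$. By symmetrization, $E\,\xi^T(I-S)\Delta\le4B\omega(S)$. Averaging over $S$ and using Lemma 3.2,
$$E\sum_i(|\Delta_i|-2u)_+^2\lesssim m^{1-1/p}u^{1-2/p}+1.\tag{11}$$

Now condition on the earlier blocks, which fixes $\Omega_j$. Apply Lemma 1.2 to block $j$, with
$$U_F=\mathbf 1_{\Omega_j}\psi_{3u_j}(F),\qquad V_F=\mathbf 1_{\Omega_j}\psi_{2u_j}(F).$$
The vectors $\mathbf 1_{\Omega_j}\psi_{5u_j/2}(F')$, with $F'$ in a $u_j/2$-net of $B\operatorname{conv}\mathcal H$, meet its hypothesis. Define
$$\pi_j=E\,P(\Omega_j),\qquad a_j=u_j^{-1}E\,P\{\mathbf 1_{\Omega_j}\psi_{3u_j}(\hat F_j)\},\qquad a_0=0.$$
The expected number of points in the stage is $n_1\pi_j$. From (9), (11) and Jensen's inequality,
$$a_j\lesssim n^{-1/p}\pi_j^{1-1/p}u_j^{-2/p}+n^{-1}u_j^{-1-p}.\tag{12}$$

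At a point retired in stage $j$ with the wrong sign, $\psi_{3u_j}(\hat F_j)\ge u_j|\eta|$. At a point of $\Omega_{j+1}$ with $|\eta|>14u_j$, we have $\psi_{3u_j}(\hat F_j)\ge\eta^2/4$. With M, these two facts give
$$E\,\mathcal E(g_j)\le Cu_j^{1+\alpha}+\sum_{i\le j}a_i,\qquad \pi_j\le C(u_j^\alpha+a_{j-1}/u_j).\tag{13}$$

Put $\delta=n^{-1/(2+\alpha+p)}$ and $\rho=\delta^{1+\alpha}+n^{-1/p}$, and consider the stages with $u_j\ge\delta$. Substituting (13) in (12),
$$a_j\lesssim n^{-1/p}u_j^{\alpha(1-1/p)-2/p}+(n^{-1}u_j^{-1-p})^{1/p}a_{j-1}^{1-1/p}+n^{-1}u_j^{-1-p}.$$
The first term is monotone in $u_j$. It equals $n^{-1/p}$ at $u_j=1$ and $\delta^{1+\alpha}$ at $u_j=\delta$, so it is at most $\rho$. The last term is at most $\delta^{1+\alpha}$. Therefore, for some $1\le\Lambda\lesssim1$,
$$a_j\le\Lambda(\rho+\rho^{1/p}a_{j-1}^{1-1/p}).$$
Induction gives $a_j\le(2\Lambda)^p\rho$ for all these stages. By (13), the last of them has $E\,\mathcal E(g_j)\lesssim\rho$. Apply Lemma 2.2 with $t=\delta$ and no penalty. □

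## 4 What cannot be improved

The rates are matched by Assouad's construction, in the form used by Audibert and Tsybakov (2007).

**Theorem 4.1** *Let $B\ge1$ and $c_0\ge2^\alpha$. Consider the laws satisfying M in either of the following models:*

*(a) $\|\eta\|\le B$, in which case put $p=1$;*

*(b) A2 holds, and $V(\varepsilon)\ge a\varepsilon^{-p}$ for some $a>0$ and all small $\varepsilon$.*

*Every procedure based on $2n$ observations has worst-case expected excess error at least $cn^{-(1+\alpha)/(2+\alpha+p)}$. Moreover, in model (a), for each $m\ge1$ there is a law under which every combination $F$ of at most $m$ boxes has $\mathcal E(F)\ge cm^{-(1+\alpha)}$.*

*Proof.* For small $\delta$ we find points $x_0,\dots,x_k$, with $k\ge c\delta^{-p}$, and admissible functions $\eta_s$, $s\in\{\pm1\}^k$, with two properties. First, $\eta_s(x_i)=\delta s_i$ for $i\ge1$. Second, $\eta_s(x_0)$ has modulus $1/2$ and does not depend on $s$.

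In (a), take $k=\lfloor1/(2\delta)\rfloor$ and use one-point boxes.

In (b), take $V(2\delta)$ points on which the hull contains the cube of half-side $2\delta$. On these points there are $h,h'\in\mathcal H$ with $h'\ne\pm h$. The functions $(h+h')/2$ and $(h-h')/2$ have complementary nonempty supports there. Let $g$ be the one with the smaller support, choose $x_0$ in that support, and let $x_1,\dots,x_k$ be the zeros of $g$. Put $\eta_s=(g+F_s)/2$, where $F_s\in\operatorname{conv}\mathcal H$ vanishes at $x_0$ and equals $2\delta s_i$ at $x_i$.

Give each of $x_1,\dots,x_k$ mass $\delta^\alpha/k$, and give the remainder to $x_0$. Condition M holds. When two sign vectors differ in one place, the laws of the data have Kullback–Leibler divergence at most $8n\delta^{2+\alpha}/k$. This is at most $1/2$ if $\delta$ is a small multiple of $n^{-1/(2+\alpha+p)}$. By Pinsker's inequality, each $x_i$ is then misclassified with probability at least $1/4$, on average over $s$. The average excess error is at least $\delta^{1+\alpha}/4$.

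For the last assertion take $\delta=1/(16m)$, so that $k=8m$. Place $x_1,\dots,x_k$ in order along a line, with alternating signs. A combination of $m$ boxes changes value at most $2m$ times along this sequence. It is therefore constant on at least $2m$ of the $4m$ pairs $(x_{2i-1},x_{2i})$, and it errs once in each such pair. Its excess error is at least $\delta^{1+\alpha}/4$. □

For trees, then, the chain of Section 1 is optimal up to logarithms both in its error and in its number of terms, for every $\alpha$. For half-spaces in $R^d$, $d\ge2$, Theorems 3.1 and 4.1 match under A2 when $\alpha\le2(d+1)/(d-1)$, which in the plane means $\alpha\le6$. For larger $\alpha$ our upper bound remains at $n^{-(d+1)/(2d)}$, and we do not know whether a polynomial-time procedure can reach the lower bound.
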